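# Thresholding the correlogram: a short proof under four moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paparoditis and Politis (2012) proved that the spectral density estimator obtained by thresholding the sample autocovariances has uniform error $O_P\{(\log n/n)^{\alpha/(2(1+\alpha))}\}$. Their argument passes through Toeplitz matrices and rests on a maximal inequality of Xiao and Wu. We give a short proof of the theorem that includes a proof of the maximal inequality. It covers causal functions of an i.i.d. sequence with a finite fourth moment whose $L^4$ physical dependence coefficients have tail sums $O(m^{-\alpha})$ for some $\alpha>0$. The threshold is $K\sqrt{\log n/n}$, with $K$ at least an explicit constant. These conditions are weaker than the original ones. A Gaussian example shows that the rate cannot be improved for such thresholds.

**Key words:** Flat-top lag-windows, Martingales, Physical dependence, Sample autocovariances, Self-normalization, Thresholding.

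## 1 Introduction

The spectral density of a stationary time series is usually estimated by a weighted Fourier series of the sample autocovariances. In the classical estimators of Bartlett (1948) and Parzen (1957), and in the flat-top estimators of Politis and Romano (1995), the weight of a sample autocovariance is determined by its lag. Paparoditis and Politis (2012), henceforth PP, proposed to keep or delete it according to its size. Their main result, Theorem 2.1, gives a uniform rate of convergence for the resulting estimator.

The existing proof has two layers. The first transfers operator norm bounds for Toeplitz matrices to spectral densities, drawing on Meckes (2007), Wu and Pourahmadi (2009), and Xiao and Wu (2012). The second is a bound of order $\sqrt{\log n/n}$ on the deviations of the sample autocovariances at all lags simultaneously. This bound is Theorem 2 of Xiao and Wu (2011), restated as Lemma 6 of Xiao and Wu (2012), and it carries the real difficulty. It is obtained with the help of $m$-dependence approximation, and it requires more than four moments and extra restrictions on the decay of dependence.

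The aim of this paper is to replace both layers by a direct argument. Each centered sum of lagged products is exactly a sum of martingale differences. We show that the quadratic variations of all these martingales are dominated by *one ergodic sum that does not depend on the lag*. An elementary exponential inequality and a union bound then give the maximal deviation bound, and the theorem follows by adding up the errors of the individual coefficients. No matrices, blocks, truncations or approximating processes are needed. The only results taken without proof are martingale convergence, Doob's $L^2$ inequality and the ergodic theorem.

Section 2 states the theorem, together with its counterpart for flat-top lag-windows. Section 3 states the maximal deviation bound and discusses the sharpness of the rate. All proofs are in the Appendix.

Several ingredients are borrowed. The coupling bound for martingale projections is due to Wu (2005). Lemma 4.1 is the inequality of Bercu and Touati (2008), whose short proof is included; see also Delyon (2009). Kuzborskij and Szepesvári (2019) use the same kind of inequality for general functions of independent variables, resampling one variable at a time. The coefficientwise analysis of thresholding is standard; cf. Donoho and Johnstone (1994) and Bickel and Levina (2008). For linear processes, uniform rates for sample autocovariances go back to An, Chen and Hannan (1982) and Hannan and Kavalieris (1983). The step that appears to be new is the lag-free domination in Lemma 4.2.

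## 2 Spectral density estimation

### 2.1 The setting: a brief review

Let $X_1,\ldots,X_n$ be observed from a real-valued stationary series with mean $\mu$, autocovariance $\gamma(k)$, and spectral density $f(w)=(2\pi)^{-1}\sum_k\gamma(k)e^{ikw}$. Put

$$\hat\gamma(k)=\frac1n\sum_{t=1}^{n-|k|}(X_t-\bar X_n)(X_{t+|k|}-\bar X_n),\qquad \gamma_n(k)=\Big(1-\frac{|k|}{n}\Big)\gamma(k)$$

for $|k|<n$, and set both to zero for $|k|\ge n$. We write $\|Y\|_p=(E|Y|^p)^{1/p}$. Dependence is measured as in Wu (2005).

**Assumption W.** We have $X_t=g(\epsilon_t,\epsilon_{t-1},\ldots)$, where $g$ is measurable and the $\epsilon_t$ are i.i.d. Let $\{\epsilon'_t\}$ be an independent copy of $\{\epsilon_t\}$. For any function $Y$ of the $\epsilon_t$, let $Y^{(r)}$ be the result of replacing $\epsilon_r$ by $\epsilon'_r$. Define

$$\delta_p(j)=\|X_j-X_j^{(0)}\|_p,\qquad \Theta_p(m)=\sum_{j\ge m}\delta_p(j).$$

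Note that $\delta_p(j)=0$ for $j<0$, and that $\|X_t-X_t^{(r)}\|_p=\delta_p(t-r)$. The constant that governs the threshold is

$$\kappa=\|X_0-\mu\|_4\,\Theta_4(0).$$

### 2.2 Nonlinear estimation: hard thresholding

For a threshold $T_n$, the estimator of PP is

$$\tilde f(w)=\frac1{2\pi}\sum_k\tilde\gamma(k)e^{ikw},\qquad \tilde\gamma(k)=\hat\gamma(k)\mathbf 1\{|\hat\gamma(k)|\ge T_n\}.$$

**Theorem 2.1** *Let Assumption W hold with $EX_0^4<\infty$ and $\Theta_4(m)=O(m^{-\alpha})$ for some $\alpha>0$. Let $T_n=K\sqrt{\log n/n}$ for a constant $K\ge24\kappa$. Then there is a constant $C$ such that, with probability tending to one,*

$$2\pi\sup_{w\in[-\pi,\pi]}|\tilde f(w)-f(w)|\le\sum_k|\tilde\gamma(k)-\gamma(k)|\le C\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2(1+\alpha)}}.$$

**Remark 2.1** This contains Theorem 2.1 of PP. That theorem assumes, for some $p>4$, that $E|X_0|^p<\infty$ and $\Theta_p(m)=O(m^{-\alpha})$, and it takes

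$$K=\zeta c'_p,\qquad \zeta>1,\qquad c'_p=6(p+4)e^{p/4}\|X_0\|_4\Theta_4(0).$$

Our hypotheses follow, because $\delta_4(j)\le\delta_p(j)$ and $c'_p\ge48\|X_0\|_4\Theta_4(0)\ge24\kappa$. PP also require that

$$\Delta_p(m)=\sum_{j\ge0}\min\Big\{\Big((p-1)\sum_{i\ge m}\delta_p(i)^2\Big)^{1/2},\ \delta_p(j)\Big\}=O(m^{-\alpha'}),$$

where $0<\alpha'\le\alpha$, and either $\alpha>1/2$ or $\alpha'p>2$. None of these further conditions is needed here.

### 2.3 Nonlinear estimation: thresholding with a flat-top lag-window

Let $\lambda:\mathbb R\to[-1,1]$ be an even function that equals one on $[-c,c]$ for some $c\in(0,1]$ and vanishes outside $[-1,1]$. For fixed $\eta\ge0$ and an integer bandwidth $M$, the hybrid estimator of PP is

$$\check f(w)=\frac1{2\pi}\sum_{|k|\le M}\lambda(k/M)\,\hat\gamma(k)\mathbf 1\{|\hat\gamma(k)|\ge\eta T_n\}e^{ikw}.$$

The same argument gives their second theorem under the weaker hypotheses.

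**Theorem 2.2** *Under the assumptions of Theorem 2.1, if $M\asymp(n/\log n)^{1/(2(1+\alpha))}$, then*

$$\sup_{w\in[-\pi,\pi]}|\check f(w)-f(w)|=O_P\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2(1+\alpha)}}\Big\}.$$

## 3 The size of the threshold and the sharpness of the rate

### 3.1 The maximal deviation of the sample autocovariances

The threshold in Theorem 2.1 is at least twice the following bound on the noise in the correlogram.

**Proposition 3.1** *Let Assumption W hold with $EX_0^4<\infty$ and $\Theta_4(0)<\infty$. Then*

$$P\Big\{\max_k|\hat\gamma(k)-\gamma_n(k)|\le12\kappa\sqrt{\log n/n}\Big\}\to1.$$

Xiao and Wu (2011) obtain such a bound with the larger constant $c'_p$, under the stronger hypotheses listed in Remark 2.1. Like $c'_p$, the constant $\kappa$ is unknown in practice. We make no claim about data-driven thresholds.

### 3.2 Sharpness

Bounding a Fourier series by the sum of its absolute coefficients may seem wasteful. The next result, which is not used in proving the theorems, shows that in general it costs nothing in the rate.

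**Proposition 3.2** *Let $\alpha>0$ and $X_t=\sum_{j\ge0}(j+1)^{-1-\alpha}\epsilon_{t-j}$, with $\epsilon_t$ i.i.d. $N(0,1)$. Let $T_n$ be as in Theorem 2.1. Then, for some $c_0>0$,*

$$P\Big\{f(0)-\tilde f(0)\ge c_0(\log n/n)^{\frac{\alpha}{2(1+\alpha)}}\Big\}\to1.$$

**Remark 3.1** For this series, $\Theta_p(m)\asymp m^{-\alpha}$ for every $p\ge4$. Splitting the sum that defines $\Delta_p(m)$ at $j=\sqrt m$ gives $\Delta_p(m)=O(m^{-\alpha/2})$, so the hypotheses of PP hold for large $p$. Lag-window estimators attain the larger exponent $\alpha/(1+2\alpha)$ here; see Xiao and Wu (2012, Theorem 4 and Remark 3). Thus, with these thresholds, $\tilde f$ does not attain the minimax rate, contrary to the conjecture in Remark 2.2 of PP.

## 4 Appendix: Technical proofs

All statements are trivial if $X_t$ is constant, so we exclude that case. Until the end of the proof of Proposition 3.1, we shift and rescale the series so that $\mu=0$ and $EX_0^4=1$. Write $\delta_j=\delta_4(j)$ and $\Theta=\Theta_4(0)$. Then $\delta_j\le2$ and $\kappa=\Theta<\infty$.

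Let $E_r$ denote conditional expectation given $\mathcal F^r=\sigma(\epsilon_s:s\le r)$, and let $P_r=E_r-E_{r-1}$. For an integrable function $Y$ of the $\epsilon_t$,

$$E_rY^{(r)}=E_{r-1}Y,\qquad\text{and hence}\qquad P_rY=E_r(Y-Y^{(r)}).\tag{1}$$

Indeed, both sides of the first identity integrate out the arguments of $Y$ with index at least $r$.

If $Y$ is square integrable and $\mathcal F^n$-measurable, then $Y-EY=\sum_{r\le n}P_rY$ almost surely and in $L^2$, with orthogonal terms. This follows from backward martingale convergence and the triviality of $\bigcap_r\mathcal F^r$. By (1), $\|P_rX_t\|_2\le\delta_{t-r}$. Consequently $\Theta>0$, and

$$|\gamma(k)|\le\sum_{j\ge0}\delta_j\delta_{j+|k|},\qquad\text{so that}\qquad\sum_{|k|\ge m}|\gamma(k)|\le2\Theta\,\Theta_4(m).\tag{2}$$

**Lemma 4.1** (Bercu and Touati, 2008) *Let $Z$ be square integrable and $\mathcal F^n$-measurable. Put $\xi_r=P_rZ$ and $V(Z)=\sum_{r\le n}(\xi_r^2+E_{r-1}\xi_r^2)$. Then, for $x,v>0$,*

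$$P\{|Z-EZ|\ge x,\ V(Z)\le v\}\le2e^{-x^2/(2v)}.$$

**Proof.** For every real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. For $y\ge0$ this follows from $y-y^2/2\le\log(1+y)$, and for $y<0$ from $e^y\le1+y+y^2/2$. Hence, for real $u$,

$$E_{r-1}\exp(u\xi_r-u^2\xi_r^2/2)\le1+\tfrac12u^2E_{r-1}\xi_r^2\le\exp(\tfrac12u^2E_{r-1}\xi_r^2).$$

Condition successively for $r=n,n-1,\ldots,-m$, and let $m\to\infty$. Fatou's lemma gives

$$E\exp\{u(Z-EZ)-u^2V(Z)/2\}\le1.$$

Now apply Markov's inequality with $u=\pm x/v$. □

We shall apply this to $Z_k=\sum_{t=1}^{n-k}X_tX_{t+k}$ for $0\le k<n$. Note that $EZ_k=n\gamma_n(k)$.

**Lemma 4.2** *Under the assumptions of Proposition 3.1 and the normalization above, there is a nonnegative stationary ergodic sequence $\{U_s\}$ with $EU_0\le56\Theta^2$ such that, for every $n$, almost surely,*

$$\max_{0\le k<n}V(Z_k)\le\sum_{s=1}^nU_s.$$

**Proof.** Write $X_t-X_t^{(r)}=\delta_{t-r}G_{t,r}$, with $G_{t,r}=0$ when $\delta_{t-r}=0$. Thus $EG_{t,r}^4\le1$.

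Fix $r$, and abbreviate $X'_t=X_t^{(r)}$ and $D_t=X_t-X'_t$. Then

$$X_sX_t-X'_sX'_t=D_sX'_t+D_tX'_s+D_sD_t.$$

By $2|ab|\le a^2+b^2$ and $\delta_j^2\le2\delta_j$,

$$|D_sX'_t|\le\tfrac12\delta_{s-r}\{G_{s,r}^2+(X'_t)^2\},\qquad|D_sD_t|\le\delta_{s-r}G_{s,r}^2+\delta_{t-r}G_{t,r}^2.$$

Therefore

$$|X_sX_t-X'_sX'_t|\le\tfrac12\delta_{s-r}\{3G_{s,r}^2+(X'_t)^2\}+\tfrac12\delta_{t-r}\{3G_{t,r}^2+(X'_s)^2\}.$$

Put $H_{t,r}=E_{r-1}X_t^2$ for $1\le t\le n$, and $H_{t,r}=0$ for other $t$. Sum the last inequality over the pairs $(s,t)$ in $Z_k$, apply $E_r$, and use both identities in (1). For $\xi_r=P_rZ_k$ this gives

$$|\xi_r|\le\sum_{s=1}^n\delta_{s-r}\Big\{3E_rG_{s,r}^2+\tfrac12H_{s+k,r}+\tfrac12H_{s-k,r}\Big\}.$$

The weights on the right add up to at most $4\Theta$. By the Cauchy–Schwarz inequality and $(E_rG_{s,r}^2)^2\le E_rG_{s,r}^4$,

$$\xi_r^2\le4\Theta\sum_{s=1}^n\delta_{s-r}\Big\{3E_rG_{s,r}^4+\tfrac12H_{s+k,r}^2+\tfrac12H_{s-k,r}^2\Big\}.\tag{3}$$

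Each $H_{t,r}$ is $\mathcal F^{r-1}$-measurable. Hence $E_{r-1}\xi_r^2$ obeys the same bound with $E_{r-1}$ in place of $E_r$.

Next, $H_{t,r}\le H_t^*:=\sup_qE_qX_t^2$. Doob's inequality for the martingale $\{E_qX_t^2\}_q$ gives $E(H_t^*)^2\le4EX_t^4=4$. Add the bounds for $\xi_r^2$ and $E_{r-1}\xi_r^2$, and sum over $r$. Each $t\in\{1,\ldots,n\}$ occurs at most once as $s+k$ and at most once as $s-k$, so the lag disappears:

$$V(Z_k)\le\sum_{s=1}^nU_s,\qquad U_s=12\Theta\sum_{r\le s}\delta_{s-r}\big(E_rG_{s,r}^4+E_{r-1}G_{s,r}^4\big)+8\Theta^2(H_s^*)^2.$$

The variable $U_s$ is a fixed measurable function of $(\epsilon_s,\epsilon_{s-1},\ldots)$, so $\{U_s\}$ is stationary and ergodic. Finally, $EU_s\le24\Theta^2+32\Theta^2=56\Theta^2$. □

**Proof of Proposition 3.1.** Apply Lemma 4.1 to each $Z_k$ with $x=11\Theta\sqrt{n\log n}$ and $v=60\Theta^2n$. By Lemma 4.2, a single exceptional event serves for all $n$ lags:

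$$P\Big\{\max_{0\le k<n}|Z_k-EZ_k|\ge x\Big\}\le P\Big\{\frac1n\sum_{s=1}^nU_s>60\Theta^2\Big\}+2n\cdot n^{-121/120}.$$

The right side tends to zero by the ergodic theorem.

It remains to account for the sample mean. By (2), $E\bar X_n^2\le n^{-1}\sum_k|\gamma(k)|=O(1/n)$. Expanding the product in $\hat\gamma(k)$ gives

$$\max_{0\le k<n}|\hat\gamma(k)-Z_k/n|\le3|\bar X_n|\cdot\frac1n\sum_{t=1}^n|X_t|=O_P(n^{-1/2}).\tag{4}$$

This is at most $\Theta\sqrt{\log n/n}$ with probability tending to one, which completes the proof. □

**Proof of Theorem 2.1.** By Proposition 3.1, the event

$$\mathcal A_n=\Big\{\max_k|\hat\gamma(k)-\gamma_n(k)|\le T_n/2\Big\}$$

has probability tending to one. On this event, a retained coefficient satisfies $|\tilde\gamma(k)-\gamma_n(k)|\le T_n/2\le|\gamma_n(k)|$. A deleted one satisfies $|\tilde\gamma(k)-\gamma_n(k)|=|\gamma_n(k)|\le3T_n/2$. In both cases,

$$|\tilde\gamma(k)-\gamma_n(k)|\le\min\{3T_n/2,\ |\gamma_n(k)|\}.$$

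Use the first bound for $|k|\le B$, together with $|\gamma_n(k)-\gamma(k)|\le|k||\gamma(k)|/n$. Use the second for $|k|>B$, together with $|\gamma_n(k)|+|\gamma_n(k)-\gamma(k)|=|\gamma(k)|$. By (2),

$$\sum_k|\tilde\gamma(k)-\gamma(k)|\le\tfrac32(2B+1)T_n+\frac Bn\sum_k|\gamma(k)|+\sum_{|k|>B}|\gamma(k)|=O(BT_n+B^{-\alpha}).$$

The choice $B=\lceil T_n^{-1/(1+\alpha)}\rceil$ makes this nonrandom bound $O(T_n^{\alpha/(1+\alpha)})$, which is the stated rate. The first inequality of the theorem is the triangle inequality. □

**Proof of Theorem 2.2.** On $\mathcal A_n$, the coefficient $\hat\gamma(k)\mathbf 1\{|\hat\gamma(k)|\ge\eta T_n\}$ lies within $(\eta+\frac12)T_n$ of $\gamma_n(k)$. Since $|\lambda|\le1$ and $\lambda(k/M)=1$ for $|k|\le cM$,

$$2\pi\sup_w|\check f(w)-f(w)|\le(2M+1)(\eta+\tfrac12)T_n+\frac Mn\sum_k|\gamma(k)|+2\sum_{|k|>cM}|\gamma(k)|.$$

By (2), this is $O(MT_n+M^{-\alpha})$, which is the stated rate. □

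**Proof of Proposition 3.2.** Put $a_j=(j+1)^{-1-\alpha}$ and $A=\sum_{j\ge0}a_j$. Then $a_{|k|}\le\gamma(k)\le Aa_{|k|}$. Let $L=\lceil(2A/T_n)^{1/(1+\alpha)}\rceil$. For $|k|>L$ we have $\gamma(k)<T_n/2$, so on $\mathcal A_n$ all these lags are deleted. Since every $\gamma(k)$ is positive, on $\mathcal A_n$ we have

$$2\pi\{f(0)-\tilde f(0)\}\ge\sum_{|k|>L}a_{|k|}-\sum_{|k|\le L}|\hat\gamma(k)-\gamma(k)|.$$

The first sum is of exact order $L^{-\alpha}\asymp LT_n\asymp T_n^{\alpha/(1+\alpha)}$. By Lemma 4.2, after rescaling, $\operatorname{Var}Z_k=\frac12EV(Z_k)=O(n)$ uniformly in $k$. Together with (4) and $\sum_{|k|\le L}|\gamma_n(k)-\gamma(k)|=O(L/n)$, this shows that the second sum is $O_P(Ln^{-1/2})=o_P(LT_n)$. □
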